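# AP and NDCG Have Boundedly Many Deep Local Optima: Near-Linear-Time Direct Optimization of Linear Rankers in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The usual justification of direct optimization of information retrieval (IR) measures assumes that the training objective can be maximized globally. Yet the measures are discontinuous and have many local optima. We determine how many of these optima matter for linear rankers with $d$ features.

For average precision (AP) and untruncated normalized discounted cumulative gain (NDCG), at most $(C\varepsilon^{-1}\log(1/\varepsilon))^{d-1}$ optima are separated by valleys deeper than $\varepsilon$. The bound does not depend on the number of queries, the list lengths, the feature values or the labels. For each fixed $d$ it is tight up to a constant factor.

The proof gives a randomized algorithm that comes within an additive $\varepsilon$ of the global maximum. On $N$ documents with integer features it uses $(C\varepsilon^{-1}\log(1/\varepsilon))^{d-1}N\log N$ expected arithmetic operations. Under the exponential time hypothesis (ETH), the exponent must be linear in $d$. The bound on optima also holds, with exponent $d$, for the ApproxNDCG surrogate at every temperature.

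Precision@$k$, NDCG@$k$ and reciprocal rank behave differently when queries may have many relevant documents. They have unboundedly many deep optima, and under Gap-ETH even coarse approximation takes time $N^{\Omega(d)}$.

## 1 Introduction

The subject of this paper is the optimization problem behind learning to rank: find a ranking function that maximizes an IR measure on given data. Most methods replace the measure by a convex bound [26] or by a smooth approximation [17, 21]. Qin, Liu and Li [17] proposed a general method of the second kind, which approximates positions by sums of sigmoids. Their ApproxNDCG objective remains in use [2]. They showed that a global maximizer of the measure, or of a uniformly accurate approximation, performs optimally in the large sample limit.

This leaves three questions.

First, how complicated is the objective? The tie hyperplanes of $m$ queries with $n$ documents each can cut the space of linear rankers into about $(mn^2)^{d-1}$ cells. This count does not say how many separate hills an optimizer must consider.

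Second, can the global maximum be approached at a cost proportional to the amount of data? Gradient ascent has no such guarantee. Enumerating cells takes time $n^{\Theta(d)}$ even after the queries are subsampled. Documents cannot simply be subsampled, because one document can change AP or NDCG by a constant.

Third, does the choice of measure matter? Qin, Liu and Li ask which measure is the most suitable one to optimize, and their method treats all position-based measures alike.

We answer these questions for linear ranking functions, the class used in their experiments.

- For fixed $d$, the largest possible number of $\varepsilon$-deep local optima of AP and of untruncated NDCG is of order $(\varepsilon^{-1}\log(1/\varepsilon))^{d-1}$. The logarithm is necessary.

- We give a framework that approaches the global maximum by solving that many convex programs. It requires no score gap, margin or model of the labels. It also applies to the ApproxNDCG objective, with exponent $d$.

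- We characterize the convex discounts for which the number of deep optima is bounded. For Precision@$k$, NDCG@$k$ and reciprocal rank, with $d$ and $k$ fixed and at most $R$ relevant documents per query, the number is of order $(R/\varepsilon)^{d-1}$. When $R$ is unrestricted, these measures are hard to approximate under Gap-ETH.

The main idea is to approximate from one side only. We bound what a ranker can lose against a competitor by the probability that it fails a random convex test which the competitor passes. For AP and NDCG, the coefficient in this bound does not depend on the list.

Section 2 reviews the measures and earlier work. Section 3 states the results. Section 4 describes the framework, Section 5 analyzes it, and Section 6 concludes. The remaining proofs are in the appendix.

## 2 Related Work

### 2.1 IR Measures

A query $q$ is a finite list of labeled documents. We write $x$ both for a document and for its feature vector in $\mathbb R^d$, where $d\ge2$. A ranker $w\in\mathbb R^d$ sorts the documents by decreasing $w\cdot x$. Ties are broken by the given order of the list, which is arbitrary. Let $\pi_w(x)$ be the position of $x$.

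For binary labels, let the $R$ relevant documents occupy positions $\pi_1<\dots<\pi_R$. Average precision, precision at $k$ and reciprocal rank are

$$
\mathrm{AP}=\frac1R\sum_{j=1}^R\frac j{\pi_j},\qquad
\mathrm{Pre@}k=\frac{|\{j:\pi_j\le k\}|}{k},\qquad
\mathrm{RR}=\frac1{\pi_1}.
$$

For arbitrary gains $g(x)\ge0$ and a nonincreasing discount $D\ge0$, put

$$
\mathrm{NDCG}_D=\frac{\sum_x g(x)D(\pi_w(x))}{\max_\pi\sum_x g(x)D(\pi(x))}.
$$

Here a document is relevant if its gain is positive. NDCG without a subscript uses $D(j)=1/\log_2(1+j)$, and NDCG@$k$ sets this discount to zero for $j>k$. Every measure is zero on a query with no relevant document.

We write $M(q,w)$ for the value of a measure and $M(w)=\mathbb E_{q\sim P}M(q,w)$ for its mean. A training set is the case in which $P$ is uniform on finitely many queries.

### 2.2 Direct Optimization of IR Measures

ApproxNDCG [17] replaces $\pi_w(x)$ in the numerator of NDCG by

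$$
\hat\pi_w(x)=1+\sum_{y\ne x}\frac1{1+\exp(\alpha\,w\cdot(x-y))},\qquad\alpha>0.
$$

Its accuracy bounds in [17] depend on the smallest gap between two scores.

Qiu et al. [18] prove convergence to stationary points of related surrogates. StochasticRank [23] obtains asymptotic global convergence through Langevin dynamics. Metzler and Croft [16] use grid search and coordinate ascent, and Rudin and Wang [20] use mixed-integer programming. Local optima of IR measures were examined by Robertson and Zaragoza [19] and, empirically, by Donmez et al. [7]. Tewari and Chaudhuri [22] study how generalization bounds for surrogates depend on the list length.

We know of no earlier data-independent bound on the number of deep optima of AP or NDCG. We also know of no earlier global approximation algorithm for them, on arbitrary data, in which the exponent of the list length is independent of $d$.

### 2.3 Optimization in Fixed Dimension

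With two documents per query, the problem is that of finding the best halfspace. It is hard when the dimension is the parameter [10], and it has approximation schemes whose cost is about $\varepsilon^{-(d-1)}$ in our notation [14]. Our results show that arbitrary lists admit the same power of $1/\varepsilon$, up to logarithms.

Precision@1 with one relevant document is linear multiclass prediction. For that problem, Daniely and Shalev-Shwartz [5] give a compression scheme whose size does not depend on the number of classes. This is the closest precursor of our framework.

We use two known tools. Estimating a rank by comparison with a random sample appears in [1, 25]. Lemma 9 is the standard sampling argument for convex programs [3, 4, 9, 12]. The new ingredients are the list-independent inequalities for AP and NDCG, their use in counting optima, and the matching constructions.

## 3 Main Results

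Throughout, $0<\varepsilon\le1/2$ and $\Phi(\varepsilon)=\varepsilon^{-1}\ln(1/\varepsilon)$. Unless stated otherwise, $c$ and $C$ are positive absolute constants.

### 3.1 Local Optima vs. Amount of Data

Call a set $U\subset\mathbb R^d$ **$\varepsilon$-separated** if every continuous path between distinct $u,u'\in U$ contains a point $w$ with

$$
M(w)<\min\{M(u),M(u')\}-\varepsilon .
$$

The points of $U$ thus lie on different hills, with valleys deeper than $\varepsilon$ between them. This is the usual way to count significant maxima in topological persistence [8]. Let $\mathrm{Peaks}(\varepsilon)$ be the supremum of $|U|$ over all such sets and all query distributions.

**Theorem 1.** *For AP and for NDCG,*

$$
\mathrm{Peaks}(\varepsilon)\le(C\,\Phi(\varepsilon))^{d-1}.
$$

*If $\varepsilon\le1/(100d)$, then also $\mathrm{Peaks}(\varepsilon)\ge(c\,\Phi(d\varepsilon))^{d-1}$.*

For a general discount, put $Z(r)=\sum_{j\le r}D(j)$. For $0<\eta<1$, define

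$$
\Lambda(\eta)=\sup\left\{\frac{Z(r)/r}{Z(R)/R}:\ 1\le r\le R,\ \ Z(r)\ge\eta Z(R)\right\}.
$$

This quantity measures how strongly a share $\eta$ of the ideal score can be concentrated at the top of the list.

**Theorem 2.** *Let $\varepsilon\le1/(100d)$.*

*(a) Let $D$ be a convex nonincreasing sequence with $D(1)>0$ and limit zero. For $\mathrm{NDCG}_D$,*

$$
\left(\frac{\Lambda(8d\varepsilon)}{32d\varepsilon}\right)^{d-1}\le\mathrm{Peaks}(\varepsilon)\le6\left(\frac{216\,\Lambda(\varepsilon/2)}{\varepsilon}\right)^{d-1}.
$$

*(b) Restrict queries to at most $R$ relevant documents, where $R\ge2k$. For Pre@$k$ and NDCG@$k$, and for RR with $k=1$,*

$$
\left(\frac R{24kd\varepsilon}\right)^{d-1}\le\mathrm{Peaks}(\varepsilon)\le6\left(\frac{216\,kR}\varepsilon\right)^{d-1}.
$$

By part (a), such a discount has boundedly many optima at every depth exactly when $\Lambda$ is finite everywhere. For $D(j)=j^{-\beta}$ and fixed $d$, the number is of order $\varepsilon^{-(d-1)/(1-\beta)}$ when $0<\beta<1$. It is infinite when $\beta\ge1$. The discount $1/j$ is also the critical one in the study of distinguishability by Wang et al. [24].

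### 3.2 Global Optimization

In operation counts, a logarithm, a discount value and a uniform random draw each cost one operation.

**Theorem 3.** *Let $M$ be AP or NDCG on a training set with $N\ge2$ documents in total and integer features. A randomized algorithm returns, with probability at least $0.9$, a ranker $\hat w$ with*

$$
M(\hat w)\ge\max_{w\in\mathbb R^d}M(w)-\varepsilon .
$$

*It uses at most $(C\Phi(\varepsilon))^{d-1}N\log N$ arithmetic operations in expectation. For the measures of Theorem 2(a) and 2(b), the same holds with $\Phi(\varepsilon)$ replaced by $\Lambda(\varepsilon/2)/\varepsilon$ and $kR/\varepsilon$, respectively.*

The method also gives a guarantee on test performance.

**Theorem 4.** *Let $M$ be AP or NDCG and let $P$ be any query distribution. From $O(d\varepsilon^{-2}\log(1/\varepsilon))$ independent queries, one can compute a linear ranker with $M(\hat w)\ge\sup_wM(w)-\varepsilon$ with probability at least $0.9$. If the sampled lists have length at most $n$, where $n\ge2$, the expected number of operations is at most $(C\Phi(\varepsilon))^{d+2}n\log n$.*

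It applies to the smooth objective as well.

**Theorem 5.** *For every training set and every $\alpha>0$, an $\varepsilon$-separated set for the ApproxNDCG objective has at most $(C\Phi(\varepsilon))^d$ points. With that many convex quadratic programs and objective evaluations, one can come within $\varepsilon$ of its supremum with probability at least $0.9$.*

### 3.3 Untruncated vs. Truncated Measures

We use the randomized forms of two standard hypotheses about 3-SAT formulas with $v$ variables and $O(v)$ clauses. ETH [11] states that, for some $c_0>0$, satisfiability cannot be decided in time $O(2^{c_0v})$. Gap-ETH [6, 13] states that, for some $c_0,\theta>0$, this remains true when every assignment to an unsatisfiable input is promised to violate at least a $\theta$ fraction of its clauses.

**Theorem 6.** *The following hold for training sets with binary labels and integer features of $O(\log N)$ bits. Constants hidden in the running times may depend arbitrarily on $d$.*

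*(a) Assume ETH. There is $c>0$ such that, for all large $d$, no algorithm finds an $\varepsilon$-optimal ranker for AP or for NDCG in time $O((N/\varepsilon)^{cd})$, where $\varepsilon$ is part of the input.*

*(b) Assume Gap-ETH. Fix $\varepsilon<1/2$ and one of the measures Pre@$k$, NDCG@$k$, RR, or $\mathrm{NDCG}_D$ with $D(j)=j^{-\beta}$ and $\beta\ge1$. There is $c>0$, depending on these choices, such that for all large $d$ no algorithm distinguishes $\max M\ge1-\varepsilon$ from $\max M\le\varepsilon$ in time $O(N^{cd})$.*

Part (a) is a form of the known hardness of halfspace problems [10], and we include a proof for completeness. Part (b) and Theorem 3 together show that cutting NDCG off at position 10 changes the complexity of optimizing it.

### 3.4 Remarks

- The rankers are linear in $d$ parameters. The features can be arbitrary, for example the outputs of $d$ fixed retrieval models.
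- The errors are additive and the running time is exponential in $d$. We make no claim of practical speed for large $d$.
- The lower bounds concern worst-case data. With few relevant documents per query, Theorem 3 also covers the truncated measures.

## 4 General Framework

The framework has four steps:

- *Bounding the decrease of a measure by convex functions of positions.*
- *Replacing these functions by random convex tests.*
- *Solving a convex program for each small set of sampled tests.*
- *Selecting the best solution according to the measure itself.*

Let $\ell_{xy}(w)$ be the indicator that $y$ precedes $x$. For ApproxNDCG, let it instead be $1/(1+\exp(\alpha w\cdot(x-y)))$. Given a set $Y_x$ of documents other than $x$, put

$$
a_x(w)=\sum_{y\in Y_x}\ell_{xy}(w).
$$

We write $z_+=\max\{z,0\}$.

### 4.1 Measure Reformulation

A measure has **load $W$ at slack $\eta$** if the following holds for every query. There are sets $Y_x$ and continuous convex nonincreasing functions $\varphi_x:[0,\infty)\to[0,\infty)$ such that $\sum_x\varphi_x(0)\le W$ and, for all $u,w$,

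$$
M(q,u)-M(q,w)\le\eta+\sum_x\bigl(\varphi_x(a_x(u))-\varphi_x(a_x(w))\bigr)_+ .\tag{1}
$$

We always take $W\ge1$.

The direct choice of $\varphi_x$ for AP or NDCG has load of order $\log R$. We remove the dependence on $R$ by shifting all positions down slightly. The shift costs little, because only a few documents can occupy the top positions at once.

**Proposition 7.** *Let $0<\eta\le1/2$.*

1. *AP has load $\ln(1+\eta^{-2})$ at slack $\eta$.*
2. *For $D$ as in Theorem 2(a), $\mathrm{NDCG}_D$ has load $\Lambda(\eta)$ at slack $\eta$. For the logarithmic discount, $\Lambda(\eta)=\Theta(\log(1/\eta))$.*
3. *ApproxNDCG has load $O(\log(1/\eta))$ at slack $\eta$, uniformly in $\alpha$.*
4. *With at most $R$ relevant documents, Pre@$k$ and NDCG@$k$ have load $kR$, and RR has load $R$, at slack zero.*

The proof is in Appendix A.1.

### 4.2 From Positions to Convex Tests

Each $\varphi_x$ is a mixture of hinge functions:

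$$
\varphi_x(a)=\varphi_x(\infty)+\int_{(0,\infty)}(1-a/\kappa)_+\,\nu_x(d\kappa).\tag{2}
$$

Here $\nu_x(d\kappa)=\kappa\,\varphi_x''(d\kappa)$ is a nonnegative measure of mass $\varphi_x(0)-\varphi_x(\infty)$.

Given a query, choose $(x,\kappa)$ with probability $\nu_x(d\kappa)/W$. Draw independent uniform variables $\xi_y\in(0,1)$ and form the **test**

$$
T=\{w:\ \ell_{xy}(w)\le2\kappa\xi_y\text{ for every }y\in Y_x\}.
$$

With the remaining probability, let $T=\mathbb R^d$.

For an exact measure, the test requires $x$ to precede every document in a random subset of $Y_x$. It is an intersection of open and closed homogeneous halfspaces. For ApproxNDCG, it is an intersection of closed affine halfspaces. In both cases it is convex.

**Lemma 8.** *If $M$ has load $W$ at slack $\eta$, then for all $q,u,w$,*

$$
M(q,u)-M(q,w)\le\eta+6W\,\Pr(u\in T,\ w\notin T\mid q).
$$

The proof is in Appendix A.2.

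### 4.3 From Tests to Candidates

The **core** $T^\circ\subseteq T$ is obtained by replacing each strict inequality $w\cdot(x-y)>0$ by $w\cdot(x-y)\ge1$. For ApproxNDCG, $T^\circ=T$. Cores are closed and convex.

**Lemma 9.** *Let $H$ be an affine subspace of dimension $p\ge1$, and let $0<\delta\le1$. Draw $s=\lceil2p/\delta\rceil$ independent copies $K_1,\dots,K_s$ of a random closed convex set $K$. For each index set $I$ with $|I|\le p$, list the point of least norm in $H\cap\bigcap_{i\in I}K_i$, if this set is nonempty.*

*The list has at most $(9/\delta)^p$ points. For each fixed $u\in H$, with probability at least $1/2$ it contains a point $v$ with $\Pr_K(u\in K,\ v\notin K)\le\delta$.*

The proof is in Appendix A.3.

### 4.4 The Algorithm

We use two search spaces. The *full* search takes $H=\mathbb R^d$ and $p=d$. The *reduced* search takes the three hyperplanes $w_d\in\{-L,0,L\}$, for a large $L$, and $p=d-1$. The reduced search applies to exact measures, which are invariant under positive scaling.

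**Algorithm 1.**

```
Input: access to queries from P, accuracy ε,
       a load W at slack ε/2, a search space.
Set δ = ε/(24W) and s = ⌈2p/δ⌉.
Repeat for five independent rounds:
    Draw s independent queries, and one test from each.
    For each subspace H and each set of at most p of these tests:
        Find the least-norm point of H lying in all their cores.
        If it exists, add it to the candidates.
Output: the candidate with the highest measure on the training set
        (for Theorem 4, on a fresh validation sample).
```

## 5 Theoretical Analysis

### 5.1 Covering a Ranker

Let $T$ be the test from a random query. Say that $v$ **covers** $u$ if

$$
\Pr(u\in T,\ v\notin T)\le2\delta .
$$

**Lemma 10.** *If $v$ covers $u$, then every $w$ on the segment $[u,v]$ satisfies*

$$
\mathbb E_q\bigl(M(q,u)-M(q,w)\bigr)_+\le\varepsilon .
$$

*Proof.* A convex test that contains $u$ and $v$ contains $w$. Hence $\Pr(u\in T,w\notin T)\le2\delta$. The right side of Lemma 8 is nonnegative, so it also bounds the positive part of the left side. Averaging over $q$ gives $\varepsilon/2+12W\delta=\varepsilon$. ∎

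Suppose that $u$ lies in one of the searched subspaces and that

$$
\Pr(u\in T\setminus T^\circ)\le\delta.\tag{3}
$$

By Lemma 9 with $K=T^\circ$, each round then produces a candidate covering $u$ with probability at least $1/2$.

For ApproxNDCG, condition (3) is trivial. For exact measures it can be arranged by scaling, which changes neither the measure nor the covering relation. Indeed, $u\in T$ implies $\lambda u\in T^\circ$ for all large $\lambda$. By dominated convergence, $\lambda u$ satisfies (3) for all large $\lambda$.

The full search therefore works for every $u$. The reduced search works for any given finite set of rankers once $L$ is large enough.

### 5.2 Counting Local Optima

Let $U$ be a finite $\varepsilon$-separated set. No point $v$ covers two distinct members $u,u'$ of $U$. Otherwise, by Lemma 10, the measure would stay at or above $\min\{M(u),M(u')\}-\varepsilon$ along the path from $u$ through $v$ to $u'$.

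Run one round of the reduced search, with $L$ large enough for $U$. In expectation, at least half of $U$ is covered. There are at most $3(9/\delta)^{d-1}$ candidates, so

$$
|U|\le6\,(216W/\varepsilon)^{d-1}.
$$

With Proposition 7, this proves the upper bounds in Theorems 1 and 2.

For ApproxNDCG, the full search gives $|U|\le2(216W/\varepsilon)^d$ in the same way. To optimize it, run Algorithm 1 with accuracy $\varepsilon/2$ and consider a ranker $u$ within $\varepsilon/2$ of the supremum. Some round covers $u$ with probability at least $31/32$. This proves Theorem 5.

### 5.3 Training and Test Performance

*Proof of Theorem 3.* Let $B\ge1$ bound the absolute values of the features. Use the reduced search with $L=(2Bd)^d$.

Let $u$ be a maximizer. Let $z$ range over the coordinate vectors and the differences of documents within a query. Impose $w\cdot z\ge1$, $w\cdot z=0$ or $w\cdot z\le-1$ according to the sign of $u\cdot z$. These constraints define a nonempty polyhedron that contains no line. It has a vertex, whose coordinates are at most $L$ in absolute value by Cramer's rule.

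Scaling this vertex by a factor of at least one puts it in a searched hyperplane. The resulting point induces the same rankings as $u$, and it lies in the core of every test that it passes. It is therefore covered with probability at least $31/32$. Lemma 10 gives the accuracy.

Drawing a test takes $O(N\log N)$ operations, as explained at the end of Appendix A.1. Each program has at most $dN$ linear constraints. Its least-norm solution can be found, or infeasibility detected, in $2^{O(d)}N$ expected operations by the algorithms for LP-type problems [4, 15]. Evaluating a candidate takes $O(N(d+\log N))$ operations. Multiplying by the number of candidates proves the claim. ∎

*Proof of Theorem 4.* Use the full search with accuracy $\varepsilon/3$, and fix $u$ within $\varepsilon/3$ of the supremum. The rounds use $O(d\Phi(\varepsilon))$ queries and produce at most $(C\Phi(\varepsilon))^d$ candidates. With probability at least $31/32$, one of them has measure at least $M(u)-\varepsilon/3$.

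By Hoeffding's inequality and a union bound, $O(d\varepsilon^{-2}\log(1/\varepsilon))$ fresh queries estimate the measure of every candidate within $\varepsilon/6$ with probability at least $0.95$. On both events, the selected candidate is $\varepsilon$-optimal. The operations are counted as above. ∎

### 5.4 Why the Approximation Is One-Sided

No list of bounded size can reproduce the per-query values of all rankers. The following example is in the spirit of [5].

For $n\ge5$, let $\theta_i=2\pi i/n$ and choose $\gamma$ with $\cos(2\pi/n)<\gamma<1$. Put

$$
u_i=(\cos\theta_i,\sin\theta_i,1),\qquad y_i=(\cos\theta_i,\sin\theta_i,-\gamma).
$$

A query has one relevant document at the origin. It includes each irrelevant document $y_i$ independently with probability $1/2$.

Then $\mathrm{AP}(q,u_i)$ is $1/2$ if $y_i$ is present and $1$ otherwise. Any two of the $n$ rankers differ by $1/4$ in expected absolute value. Yet the single ranker $(0,0,1)$ is at least as good as all of them on every query, and this is all that optimization requires.

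## 6 Conclusions and Future Work

For linear rankers in fixed dimension, AP and untruncated NDCG have at most order $(\varepsilon^{-1}\log(1/\varepsilon))^{d-1}$ deep optima, and this order is attained. Their global maxima can be approximated in near-linear time. Truncation destroys the first property when relevant documents are numerous, and under Gap-ETH it destroys the second. This gives a worst-case computational reason to prefer untruncated training measures.

Several questions remain.

- Can Algorithm 1 be derandomized with a similar running time?
- Is there a characterization like Theorem 2(a) for all monotone measures?
- Do the candidates make good starting points for gradient methods when $d$ is too large to enumerate them?

## References

[1] B. Aronov and S. Har-Peled. On approximating the depth and related problems. *SIAM J. Comput.*, 2008.

[2] S. Bruch, M. Zoghi, M. Bendersky, and M. Najork. Revisiting approximate metric optimization in the age of deep neural networks. *SIGIR*, 2019.

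[3] G. Calafiore and M. Campi. Uncertain convex programs: randomized solutions and confidence levels. *Math. Program.*, 2005.

[4] K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM*, 1995.

[5] A. Daniely and S. Shalev-Shwartz. Optimal learners for multiclass problems. *COLT*, 2014.

[6] I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. *ECCC*, 2016.

[7] P. Donmez, K. Svore, and C. Burges. On the optimality of LambdaRank. Technical report MSR-TR-2008-179, 2008.

[8] H. Edelsbrunner, D. Letscher, and A. Zomorodian. Topological persistence and simplification. *Discrete Comput. Geom.*, 2002.

[9] B. Gärtner and E. Welzl. A simple sampling lemma: analysis and applications in geometric optimization. *Discrete Comput. Geom.*, 2001.

[10] P. Giannopoulos, C. Knauer, and G. Rote. The parameterized complexity of some geometric problems in unbounded dimension. *IWPEC*, 2009.

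[11] R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT. *J. Comput. Syst. Sci.*, 2001.

[12] N. Littlestone and M. Warmuth. Relating data compression and learnability. Manuscript, 1986.

[13] P. Manurangsi and P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. *ICALP*, 2017.

[14] M. Matheny and J. Phillips. Approximate maximum halfspace discrepancy. *ISAAC*, 2021.

[15] J. Matoušek, M. Sharir, and E. Welzl. A subexponential bound for linear programming. *Algorithmica*, 1996.

[16] D. Metzler and W. B. Croft. Linear feature-based models for information retrieval. *Information Retrieval*, 2007.

[17] T. Qin, T.-Y. Liu, and H. Li. A general approximation framework for direct optimization of information retrieval measures. Technical report MSR-TR-2008-164, 2008.

[18] Z.-H. Qiu, Q. Hu, Y. Zhong, L. Zhang, and T. Yang. Large-scale stochastic optimization of NDCG surrogates for deep learning with provable convergence. *ICML*, 2022.

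[19] S. Robertson and H. Zaragoza. On rank-based effectiveness measures and optimization. *Information Retrieval*, 2007.

[20] C. Rudin and Y. Wang. Direct learning to rank and rerank. *AISTATS*, 2018.

[21] M. Taylor, J. Guiver, S. Robertson, and T. Minka. SoftRank: optimizing non-smooth rank metrics. *WSDM*, 2008.

[22] A. Tewari and S. Chaudhuri. Generalization error bounds for learning to rank: does the length of document lists matter? *ICML*, 2015.

[23] A. Ustimenko and L. Prokhorenkova. StochasticRank: global optimization of scale-free discrete functions. *ICML*, 2020.

[24] Y. Wang, L. Wang, Y. Li, D. He, and T.-Y. Liu. A theoretical analysis of NDCG type ranking measures. *COLT*, 2013.

[25] J. Weston, S. Bengio, and N. Usunier. WSABIE: scaling up to large vocabulary image annotation. *IJCAI*, 2011.

[26] Y. Yue, T. Finley, F. Radlinski, and T. Joachims. A support vector method for optimizing average precision. *SIGIR*, 2007.

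## A Proofs for the Framework

### A.1 Proof of Proposition 7

We take $\varphi_x=0$ for irrelevant documents. Queries with no relevant document are trivial.

**AP.** Let $Y_x$ be the set of irrelevant documents. Let $a_{(1)}\le\dots\le a_{(R)}$ be the values $a_x(w)$ of the relevant documents. Then $\pi_j=j+a_{(j)}$. Put $r=\eta^2R$ and

$$
F(w)=\frac1R\sum_{j=1}^R\frac j{j+a_{(j)}+r}.
$$

Since $\ln(1+z)\le\sqrt z$,

$$
0\le\mathrm{AP}(q,w)-F(w)\le\frac1R\sum_{j=1}^R\frac r{j+r}\le\frac rR\ln\Bigl(1+\frac Rr\Bigr)\le\eta .
$$

Let $c_w(t)$ be the number of relevant documents with $a_x(w)\le t$. Then

$$
F(w)=\frac1R\int_0^\infty\sum_{j=1}^{c_w(t)}\frac j{(j+t+r)^2}\,dt .
$$

For $j\le R$,

$$
\frac j{(j+t+r)^2}\le\frac R{R+t+r}\cdot\frac1{t+r}=:h(t).
$$

Also, $c_u(t)-c_w(t)$ is at most the number of relevant $x$ with $a_x(u)\le t<a_x(w)$. Therefore

$$
F(u)-F(w)\le\sum_x\bigl(\varphi_x(a_x(u))-\varphi_x(a_x(w))\bigr)_+,
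$$

where, for relevant $x$,

$$
\varphi_x(a)=\frac1R\int_a^\infty h(t)\,dt=\frac1R\ln\Bigl(1+\frac R{a+r}\Bigr).
$$

These functions are convex and decreasing. Their values at zero sum to $\ln(1+\eta^{-2})$. This proves (1).

**Reduction of NDCG to binary gains.** Let $S_t=\{x:g(x)>t\}$. The numerator of $\mathrm{NDCG}_D$ is $\int_0^\infty\sum_{x\in S_t}D(\pi_w(x))\,dt$, and the denominator is $\int_0^\infty Z(|S_t|)\,dt$. So the measure is a convex combination of binary measures, with weights independent of $w$. The same is true of ApproxNDCG.

We will let $Y_x$ consist of all other documents, for every level $t$. Inequality (1) is then preserved by convex combinations, because differences of nonincreasing functions at the same two arguments never have opposite signs. It suffices to treat binary gains.

**NDCG.** Let $r\ge0$ be the largest integer with $Z(r)\le\eta Z(R)$, so that $r<R$. For relevant $x$, put

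$$
\varphi_x(a)=D(1+r+a)/Z(R),
$$

with $D$ interpolated linearly. Positions are distinct, so

$$
0\le M(q,w)-\sum_x\varphi_x(a_x(w))\le\frac{\sum_{j\ge1}(D(j)-D(j+r))}{Z(R)}=\frac{Z(r)}{Z(R)}\le\eta.\tag{4}
$$

This gives (1). Since $Z(r+1)>\eta Z(R)$, the load is

$$
\frac{R\,D(r+1)}{Z(R)}\le\frac{Z(r+1)/(r+1)}{Z(R)/R}\le\Lambda(\eta).
$$

For the logarithmic discount,

$$
rD(r)\le Z(r)\le3rD(r)\qquad(r\ge1).
$$

To see the upper bound, note that each term with $j+1\ge\sqrt{r+1}$ is at most $2D(r)$. The other terms total at most $\sqrt{r+1}-1$. This is at most $rD(r)$, because $2\log_2z\le z+1$.

Writing $\rho=R/r$, we get

$$
\frac{Z(r)/r}{Z(R)/R}\le3\,\frac{\log_2(R+1)}{\log_2(r+1)}\le3(1+\log_2\rho).
$$

If $Z(r)\ge\eta Z(R)$, the left side is at least $\eta\rho$. This forces $\log\rho=O(\log(1/\eta))$, and hence $\Lambda(\eta)=O(\log(1/\eta))$. The choice $r=1$, $R=\lfloor1/\eta\rfloor$ gives $\Lambda(\eta)\ge\frac13\log_2(1/\eta)$.

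**ApproxNDCG.** Use the same construction with the convex function $D(t)=1/\log_2(1+t)$. The document with the $j$th highest score has $\hat\pi_w\ge(j+1)/2$, since each earlier document contributes at least $1/2$.

The function $D(t)-D(t+r)$ is nonincreasing. Its sum over all approximate positions is therefore at most twice its sum over the positive integers. So (4) holds with $2\eta$ in place of $\eta$. Starting from $\eta/2$ proves the claim.

**Truncated measures.** Let $Y_x$ consist of all other documents. In Pre@$k$ and NDCG@$k$, each relevant document contributes a term in $[0,1]$. That term can decrease only if $a_x(u)\le k-1$ and $a_x(w)\ge a_x(u)+1$. Hence $\varphi_x(a)=(k-a)_+$ satisfies (1).

RR is the maximum of $1/(1+a_x)$ over relevant $x$. Hence $\varphi_x(a)=1/(1+a)$ satisfies (1). ∎

**Drawing a test.** For an exact measure on $n$ documents, only the values $\varphi_x(0),\dots,\varphi_x(n-1)$ matter. Interpolate them linearly and extend by a constant. Then $\nu_x$ is supported on integers, with weights given by second differences. One draws a gain level, a uniform relevant document at that level, a scale $\kappa$, and the variables $\xi_y$. With sorting and prefix sums this takes $O(n\log n)$ operations.

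### A.2 Proof of Lemma 8

Fix $x$ and $\kappa$, and write $a=a_x(u)$ and $b=a_x(w)$. By (1) and (2), it suffices to show that

$$
(1-a/\kappa)_+-(1-b/\kappa)_+\le6\Pr(u\in T,\ w\notin T\mid q,x,\kappa).\tag{5}
$$

We may assume $a<\kappa$ and $a<b$. The left side is at most $z=\min\{1,(b-a)/\kappa\}$.

The probability that $u$ passes is

$$
\prod_y\Bigl(1-\frac{\ell_{xy}(u)}{2\kappa}\Bigr)\ge1-\frac a{2\kappa}\ge\frac12 .
$$

Given this event, the $\xi_y$ are independent and uniform on $[\ell_{xy}(u)/2\kappa,\,1]$. So $w$ satisfies constraint $y$ with conditional probability at most

$$
\exp\bigl(-(\ell_{xy}(w)-\ell_{xy}(u))_+/2\kappa\bigr).
$$

It follows that $w$ fails with conditional probability at least $1-e^{-(b-a)/2\kappa}\ge1-e^{-z/2}\ge z/3$. This proves (5). ∎

### A.3 Proof of Lemma 9

Since $p\le s\le3p/\delta$, the list has at most $(es/p)^p\le(9/\delta)^p$ points.

Consider finitely many closed convex subsets of $H$ with nonempty intersection, and let $v$ be the least-norm point of that intersection. Then $v$ is also the least-norm point for some subfamily of at most $p$ sets. To see this, add the convex set $\{w\in H:\|w\|<\|v\|\}$. The intersection becomes empty. By Helly's theorem, at most $p+1$ of the sets already have empty intersection, and the added set must be among them. The claim follows from uniqueness of least-norm points.

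Draw one more set $K_{s+1}$. For an index set $I$, let $v(I)$ be the least-norm point of

$$
H\cap\bigcap_{i\in I:\ u\in K_i}K_i .
$$

This set contains $u$. By the claim, $v([s])$ is on the list.

Also by the claim, removing one index from $[s+1]$ changes $v([s+1])$ for at most $p$ indices. Hence at most $p$ indices $i$ satisfy both $u\in K_i$ and $v([s+1]\setminus\{i\})\notin K_i$. By symmetry,

$$
\Pr\bigl(u\in K_{s+1},\ v([s])\notin K_{s+1}\bigr)\le\frac p{s+1}\le\frac\delta2 .
$$

Markov's inequality completes the proof. ∎

## B Lower Bounds on the Number of Optima

### B.1 A Query with Many Valleys

Take groups $G_1,\dots,G_{2h+1}$ of identical documents, listed in this order. Each odd group has $r$ relevant documents, and each even group has $\ell$ irrelevant documents.

Given integers $\tau_1<\dots<\tau_{2h+1}$, let $G_i$ have score $\Gamma^i(t-\tau_i)$, where $t$ is a real parameter. For $j<i$, the scores of $G_i$ and $G_j$ cross at

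$$
t=\tau_i+\frac{\tau_i-\tau_j}{\Gamma^{i-j}-1}.
$$

For large $\Gamma$, this point lies in $(\tau_i,\tau_i+\frac12)$. As $t$ increases, the groups therefore move to the front one at a time. After the $i$th move, the order is

$$
G_i,\dots,G_1,G_{i+1},\dots,G_{2h+1}.
$$

For odd $i$, the sequence of labels equals the initial one. Call its measure $V$. An irrelevant group moving up cannot raise the measure, and a relevant group moving up cannot lower it. So the measure never exceeds $V$.

After move $2j$, the first $j$ relevant groups sit $\ell$ positions lower than in the initial sequence, and the other relevant positions are unchanged. We call this state *valley $j$*. Its depth is $V$ minus its measure.

### B.2 Combining Queries

**Lemma 11.** *Suppose that $K$ of the valleys have depth at least $A$, where $2d\varepsilon\le A\le1/2$. Suppose also that a list consisting of one relevant group and one irrelevant group has measure $1$ in that order and at most $1/2$ in the reverse order. Then*

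$$
\mathrm{Peaks}(\varepsilon)\ge\left(\frac{KA}{4d\varepsilon}\right)^{d-1}.
$$

*Proof.* Let $J=\lfloor A/(2d\varepsilon)\rfloor$, so that $J\ge A/(4d\varepsilon)$. For each coordinate $b<d$ and each offset $o\in\{0,\dots,J-1\}$, build the query of Appendix B.1 with

$$
\tau_1=0,\qquad\tau_{2j}=3(jJ+o),\qquad\tau_{2j+1}=\tau_{2j}+1 .
$$

Give $G_i$ the features $\Gamma^i(e_b-\tau_ie_d)$. When $w_d>0$, the parameter of this query is $t=w_b/w_d$. When $w_d=0$, its groups are in the initial or the reversed order, and its measure is $V$.

Add one guard query, with an irrelevant group at $0$ listed before a relevant group at $e_d$. There are at most $dJ$ queries in total.

Consider the points with $w_d=1$ whose other coordinates have the form $3(jJ+o)+2$, where $j$ is one of the $K$ deep valleys. There are $(KJ)^{d-1}$ such points. At each of them, every query attains its maximum over the halfspace $w_d\ge0$.

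Take a path between two of these points. If it meets $w_d=0$, the guard query loses at least $1/2\ge A$ there. Otherwise, some ratio $w_b/w_d$ passes through a value $3(jJ+o)+1$ with $j$ a deep valley, and one query loses at least $A$ there. In both cases the mean falls by at least $A/(dJ)\ge2\varepsilon$. ∎

### B.3 Proof of the Lower Bounds in Theorems 1 and 2

**Convex discounts.** Take $r\le R$ with $Z(r)\ge8d\varepsilon Z(R)$, and let $h=K=\lfloor R/r\rfloor$. Choose $\ell$ so large that $\sum_{j\le r}D(\ell+j)\le Z(r)/2$.

The ideal score is $Z((K+1)r)\le2Z(R)$. In every valley the first relevant group loses at least $Z(r)/2$. So each valley has depth at least $A=Z(r)/(4Z(R))$, and

$$
KA\ge\frac18\cdot\frac{Z(r)/r}{Z(R)/R}.
$$

Apply Lemma 11 and take the supremum over $r$ and $R$. This proves Theorem 2(a). With Proposition 7, it also proves the NDCG bound in Theorem 1.

For $D(j)=j^{-\beta}$ with $0<\beta<1$, we have $Z(r)=\Theta(r^{1-\beta})$, and hence $\Lambda(\eta)=\Theta(\eta^{-\beta/(1-\beta)})$.

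For $\beta\ge1$, we have $D(j)\ge r^{1-\beta}/j$ when $j\le r$, and the reverse inequality when $j\ge r$. Hence, for integers $K,r\ge2$,

$$
\frac{Z(Kr)-Z(r)}{Z(r)}\le\frac{\ln K}{\ln r}.\tag{6}
$$

Letting $r\to\infty$ and then $K\to\infty$ shows that $\Lambda(\eta)=\infty$.

**AP.** Take $r=\ell=1$, $K=\lfloor1/(24d\varepsilon)\rfloor\ge4$ and $h=2K$. Each valley $j>K$ has depth

$$
\frac1{2K+1}\sum_{i=1}^j\Bigl(\frac i{2i-1}-\frac12\Bigr)\ge\frac{\ln K}{12K}=:A\ge2d\varepsilon .
$$

Lemma 11 gives $\mathrm{Peaks}(\varepsilon)\ge(\ln K/(48d\varepsilon))^{d-1}$. Since $d\varepsilon\le1/100$, we have $\ln K\ge\frac14\ln(1/(d\varepsilon))$. This proves the AP bound in Theorem 1.

**Truncated measures.** Take $r=\ell=k$ and $h=K=\lfloor R/k\rfloor-1\ge R/(3k)$. Each query has at most $R$ relevant documents, and each valley has depth at least $A=1/2$. Lemma 11 proves Theorem 2(b). ∎

## C Proof of Theorem 6

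Split the $v$ variables of a formula into $p=d-1\ge3$ blocks of size $\lceil v/p\rceil$, adding unused variables if needed. Put $B=2^{\lceil v/p\rceil}$. An assignment to block $b$ is an integer $a_b\in\{0,\dots,B-1\}$.

### C.1 Part (a)

Let $Q=10B^2$. For an integer vector $f$ supported on the first $p$ coordinates and an integer $z$, consider the slab

$$
|f\cdot w-zw_d|<w_d/Q .
$$

Represent it by two queries. Each lists an irrelevant document at $0$ before one relevant document. The two relevant documents are $e_d\pm Q(f-ze_d)$.

Both queries are ranked correctly exactly when $w$ lies in the slab. If $w_d>0$, at least one of them is ranked correctly.

Use the following families of slabs.

- For each block $b$, take $f=e_b$ and all $z\in\{0,\dots,B-1\}$.
- For each triple $b_1<b_2<b_3$, take $f=e_{b_1}+Be_{b_2}+B^2e_{b_3}$. Let $z$ range over the values $f\cdot a$ of the assignments that satisfy every clause contained in these blocks.

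The slabs in one family are disjoint. So the number of correctly ranked queries is at most the number of slabs plus the number of families. Equality holds exactly when $w$ lies in a slab of every family.

A satisfying assignment $a$ gives equality at $w=(a,1)$. Conversely, suppose equality holds, and scale so that $w_d=1$. Each $w_b$ is within $1/Q$ of some $a_b$. For each triple, $f\cdot a$ is then within $(2+B+B^2)/Q<1$ of an allowed integer, and so equals it. Expansions in base $B$ are unique, so $a$ satisfies every clause.

A wrongly ranked two-document query loses more than $1/3$ in both AP and NDCG. With $m=O(p^3B^3)$ queries, a ranker of accuracy $\varepsilon=1/(4m)$ therefore decides satisfiability.

For fixed $d$, we have $(N/\varepsilon)^{cd}=O(2^{12cv})$, and the construction takes time $2^{3v/p}\,\mathrm{poly}(v)$. This contradicts ETH when $c$ is small and $d$ is large. ∎

### C.2 Part (b)

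Choose a constant $t$ with $(1-\theta)^t\le\varepsilon/2$. Make one query for each ordered $t$-tuple of clauses. Let $I$ be the set of at most $3t$ blocks that these clauses meet. For each assignment $(a_b)_{b\in I}$, in lexicographic order, include a document with features

$$
\sum_{b\in I}\bigl(2a_be_b-a_b^2e_d\bigr).
$$

It is relevant if the assignment satisfies all $t$ clauses. Each query has at most $n_0=B^{3t}$ documents.

For any $w$, let $a_b(w)$ be the smallest maximizer of $2aw_b-a^2w_d$ over $a\in\{0,\dots,B-1\}$. Scores are sums over blocks, so the top document of every query is the restriction of the single assignment $a(w)$. Every assignment $a$ arises in this way, from $w=(a,1)$.

The mean Pre@1 is thus the $t$th power of the fraction of clauses satisfied by $a(w)$. Its maximum is $1$ for satisfiable formulas and at most $\varepsilon/2$ in the other promised case.

Now replace each document by $r$ consecutive copies. We choose $r$ so that, for every ranker and query, the measure is within $\varepsilon/2$ of Pre@1.

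- For Pre@$k$ and NDCG@$k$, take $r=k$.
- For RR, take $r=\lceil2/\varepsilon\rceil$.
- For $D(j)=j^{-\beta}$, take $r=n_0^{\lceil2/\varepsilon\rceil}$. If the top document is relevant, the measure is at least $Z(r)/Z(n_0r)$. Otherwise it is at most $(Z(n_0r)-Z(r))/Z(r)$. Inequality (6) gives the claim in both cases.

The optimum is now at least $1-\varepsilon$ for satisfiable formulas and at most $\varepsilon$ in the other case.

The instance has $N\le\mathrm{poly}(v)\,B^{C'}$ documents, where $C'$ does not depend on $d$. It can be built in time $\mathrm{poly}(v)\,B^{C'}$. For fixed $d$, we have $N^{cd}\le\mathrm{poly}(v)\,2^{2C'cv}$. This contradicts Gap-ETH when $c$ is small and $d$ is large. ∎
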